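# Sharp Bounds on the Gain of Sequential Partial Computing for Status Update in Mobile Edge Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In partial computing, each status update message is processed partly by one server and then by the next. It can attain a smaller age of information (AoI) than local or remote computing, but each of those schemes leaves a server unused. We compare it instead with *independent computing*, in which all computing paths process whole messages, one at a time and without coordination. We consider $n$ paths of at most $h$ stages each, linear task partitioning, lossless first-come-first-served queues, and independent stage times with arbitrary distributions of finite variance.

For fixed partitions and arbitrary causal generation policies, we determine the largest possible ratio of the average AoI of independent computing to that of partial computing. For single-stage paths it is $16/15$ when $n=2$ and $15/14$ for every $n\ge3$. For $h\ge2$ it is $3h/(2h+1)$, which gives $6/5$ for a device, a channel and an edge server. The case $n=1$ is a sharp approximation guarantee for stop-and-wait updating in tandem queues. If the partition is chosen separately for each message when it is generated, the ratio is at most $3/2$. With deterministic times, and with each independent path run as a pipeline, the constants $16/15$ and $15/14$ hold for every $h$ against all sequential schedules, including those with migration and overtaking.

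## I. Introduction

Monitoring and control applications need recent information about the system they observe. The age of information (AoI) is the time since the freshest message at the destination was generated [1], [2]. For one first-come-first-served (FCFS) server with independent and identically distributed service times, the best way to generate messages is known. Yates [3] and Sun et al. [4] showed that the source should wait until the previous message has been delivered and has reached a threshold age.

When a message must be processed before it can be used, mobile edge computing (MEC) offers several places to process it. Kuang, Gong, Chen and Ma [5] compared local computing, remote computing and partial computing. In the last scheme, the device performs the first part of each task and an MEC server performs the rest. They analyzed a zero-wait policy with exponential or deterministic computing times, and found numerically that a well-chosen partition performs best. They left other generation policies for future work. Gains from partitioning have since been reported for multi-user systems [6] and large networks [7].

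Optimizing the generation policy is hard even for two stages. Gong, Kuang and Chen [8] treated an offline problem in which all service times are known. Zhu and Gong [9] minimized the average *peak* AoI. To our knowledge, the minimum average AoI of a tandem with general service times is not known, so the best performance of partial computing cannot simply be calculated.

The same servers can also work in parallel, in which case the AoI is the minimum of the ages they provide [10], [11]. Ramani, Seskar and Yates [12] asked whether series or parallel processing is more timely. They compared specific policies for two exponential steps under a power budget.

These works leave a basic question about the advantage observed in [5]. Partial computing splits the task, and it also uses more servers than either competitor. How much of its advantage remains against a scheme that uses all the servers and splits nothing? We take a very simple scheme of this kind, called independent computing, in which every computing path runs the policy of [3], [4] on its own. Throughout, tasks are sequential, service times are proportional to the assigned fraction of the task, and stage times are independent with finite variance. Our contributions are the following.

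- We give an explicit lower bound on the average AoI of any such FCFS tandem under any causal generation policy. It is exact for one stage and for deterministic stages.

- For fixed partitions, we find the exact worst-case gain of partial computing over independent computing, for every number of paths and stages. With single-stage paths, partial computing lowers the average AoI by at most $1/15$, however many servers there are and however much they differ. In the system of [5] it lowers it by at most $1/6$. The same theorem shows that stop-and-wait updating is within the sharp factor $3h/(2h+1)$ of optimal in an $h$-stage FCFS tandem.

- For partitions that change from message to message, we prove a factor $3/2$, which is the best constant independent of $h$. For deterministic times, we allow arbitrary sequential schedules and show that they improve on independently pipelined paths by at most $1/15$.

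Section II describes the schemes and their average AoI. Sections III and IV give the results for general and deterministic computing times. Section V evaluates examples, and Section VI concludes. The proofs are in the appendices.

## II. System Model and Average AoI

We write $x^+=\max(x,0)$ and $\|V\|=(E[V^2])^{1/2}$.

### A. Partial Computing and Independent Computing Model

A source has $n$ *computing paths*, each able to process a whole message. A path is a tandem of at most $h$ stages. Each stage is a channel or a processor and serves one message at a time.

A whole message needs time $S_{j,l}\ge0$ at stage $l$ of path $j$. These times have finite variance, are independent across stages and messages, and have distributions that do not depend on the message. Put

$$R_j=\sum_l S_{j,l},\qquad m_j=E[R_j]>0.$$

*1) Partial Computing:* A partition is a probability vector $\alpha=(\alpha_1,\dots,\alpha_n)$. Each message visits paths $1,\dots,n$ in turn and needs time $\alpha_jS_{j,l}$ at stage $(j,l)$. Every stage has an infinite FCFS queue, and different stages may serve different messages simultaneously. The paths may be numbered in any order.

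The linear partitioning model of [5] is the case $n=h=2$. Path 1 is the local server, and path 2 is the channel followed by the MEC server. The case $h=1$ applies when transmission time is negligible, or when a server does not receive one message while computing another.

*2) Independent Computing:* Each path carries its own stream of whole messages. The destination keeps the freshest result it has received.

### B. Message Generation Policies

*1) Partial Computing:* Message $i$ is generated at time $g_i$ and delivered at time $d_i$. The $g_i$ are finite and nondecreasing, and tend to infinity. We set $g_0=d_0=0$.

A policy is *admissible* if there is a filtration $(\mathcal F_i)$ such that:

- $g_i$ and the partition of message $i$ are $\mathcal F_i$-measurable;
- the vector $(S_{j,l})$ of message $i$ is $\mathcal F_{i+1}$-measurable and independent of $\mathcal F_i$.

This class contains all causal policies, with randomization and full instantaneous feedback. It even lets the source learn all service times of a message just after generating it. The partition is *fixed* if one deterministic $\alpha$ is used for all messages, as in [5]. Otherwise it is *adaptive*.

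*2) Independent Computing:* For $V\ge0$ with $0<\|V\|<\infty$, let $\beta(V)$ be the unique $b>0$ with $\|(V-b)^+\|=b$. The left side is continuous and nonincreasing in $b$. Hence $\beta(aV)=a\beta(V)$ for $a>0$, and

$$\beta(V)\le b\iff\|(V-b)^+\|\le b.\tag{1}$$

For $X=\max(V,\beta(V))$, the definition reads $E[(X-\beta(V))^2]=\beta(V)^2$. Therefore

$$E[X^2]=2\beta(V)E[X],\qquad E[X]\le2\beta(V).\tag{2}$$

Let $\beta_j=\beta(R_j)$. After generating a message whose total service time is $R_j$, path $j$ generates its next message $X_j=\max(R_j,\beta_j)$ time units later. This is the threshold policy of [3], [4], with the whole path treated as one server. It is a stop-and-wait policy, so no queue ever forms.

The first message of path $j$ is generated at an independent random time $\xi_j$ with density $P(X_j>x)/E[X_j]$. The generation times then form a stationary renewal process. By (2), $E[\xi_j]=\beta_j$.

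### C. Average AoI

Let $u(t)$ be the largest generation time among the messages delivered by time $t$, or $0$ if there are none. The AoI is $\Delta(t)=t-u(t)$, and its average is

$$\bar\Delta=\limsup_{\tau\to\infty}\frac1\tau E\int_0^\tau\Delta(t)\,dt.\tag{3}$$

*1) Partial Computing:* Let $\bar\Delta_{\rm fix}$ be the infimum of (3) over fixed partitions and admissible policies. Let $\bar\Delta_{\rm ad}\le\bar\Delta_{\rm fix}$ be the infimum when adaptive partitions are also allowed.

*2) Independent Computing:* Let $x<t$. Path $j$ provides age at most $x$ at time $t$ exactly when its first message generated at or after $t-x$ has been delivered by $t$. By stationarity, the time from $t-x$ to that delivery is distributed as

$$A_j=\xi_j+R_j,$$

with independent summands. Thus $\Delta(t)$ is distributed as $\min(t,A_1,\dots,A_n)$ with independent $A_j$, and

$$\bar\Delta_{\rm ind}=\int_0^\infty\prod_{j=1}^nP(A_j>x)\,dx.\tag{4}$$

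For $n=1$ this equals $m_1+\beta_1$.

## III. Average AoI with Generally Distributed Computing Time

### A. A Lower Bound for FCFS Tandems

Consider one FCFS tandem with independent stage times $S_1,\dots,S_h$ of finite variance. Put $s_l=E[S_l]$, $R=\sum_lS_l$ and $m=E[R]>0$, and define

$$Z=\max_{1\le l\le h}\Big\{S_l+\sum_{r<l}(S_r-s_r)\Big\}.\tag{5}$$

**Theorem 1.** *In this tandem, every admissible generation policy satisfies*

$$\bar\Delta\ge m+\beta(Z).\tag{6}$$

*Proof:* See Appendix A. ∎

For one stage, (6) is the optimum of [3], [4]. For deterministic stages it equals $m+\frac12\max_ls_l$, which periodic generation attains.

### B. Fixed Partition

Define

$$C_{n,h}=\begin{cases}1,&h=1,\ n=1,\\ 16/15,&h=1,\ n=2,\\ 15/14,&h=1,\ n\ge3,\\ 3h/(2h+1),&h\ge2,\ n\ge1.\end{cases}\tag{7}$$

Let $Z_j$ be the variable (5) for path $j$, let $\gamma_j=\beta(Z_j)$, and put

$$\Lambda=\min_\alpha\Big\{\sum_j\alpha_jm_j+\max_j\alpha_j\gamma_j\Big\}.\tag{8}$$

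The following is our main result.

**Theorem 2.** *For $n$ paths of at most $h$ stages, with independent stage times of finite variance,*

$$\bar\Delta_{\rm ind}\le C_{n,h}\,\Lambda\le C_{n,h}\,\bar\Delta_{\rm fix}.\tag{9}$$

*For every $n$ and $h$, some system with deterministic stage times attains equality throughout.*

*Proof:* See Appendix B. ∎

For single-stage paths, choosing a fixed partition, using feedback and coordinating the servers are together worth at most $1/15$ of the average AoI. Three identical deterministic servers attain this value.

For $n=1$ there is nothing to partition, and the theorem concerns the control of a tandem queue. The minimum average AoI $\bar\Delta^*$ of the tandem in Theorem 1 satisfies

$$\frac{2h+1}{3h}\big(m+\beta(R)\big)\le\bar\Delta^*\le m+\beta(R).$$

Keeping several messages in flight can multiply the throughput by $h$, but it lowers the average AoI by less than one third.

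For the topology of [5], the constant is $6/5$. In the example attaining it, the local server is unused and the whole gain comes from overlapping transmission with remote computing. Section IV separates this effect from that of splitting when the times are deterministic.

### C. Adaptive Partition

**Theorem 3.** *For any numbers of paths and stages, with independent stage times of finite variance,*

$$\bar\Delta_{\rm ind}\le\tfrac32\,\bar\Delta_{\rm ad}.\tag{10}$$

*No smaller constant is valid for all $h$.*

*Proof:* See Appendix C. ∎

For a given $h$, the best constant for adaptive partitions lies between $C_{n,h}$ and $3/2$. We do not determine it.

## IV. Average AoI with Deterministic Computing Time

Now let all stage times, including transmission times, be deterministic. Put $p_j=\max_lS_{j,l}$. We give both schemes more freedom.

In *pipelined independent computing*, path $j$ generates a whole message every $p_j$ time units, with an independent uniform phase. No message waits. The average AoI $\bar\Delta_{\rm per}$ is therefore given by (4) with $A_j$ uniform on $[m_j,m_j+p_j]$. For $h=1$ this is the scheme of Section II.

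In a *sequential schedule*, each message has its own partition $\alpha$. To be delivered, it must receive $\alpha_jS_{j,l}$ units of service from every stage $(j,l)$. A stage serves one message at a time, and a message is served by one stage at a time. There are no other restrictions. Messages may be interrupted, move back and forth between servers, overtake one another, or be dropped.

**Theorem 4.** *Assume deterministic stage times, and let $\theta$ solve $\sum_j(\theta-m_j)^+/p_j=1$. Every sequential schedule satisfies*

$$\bar\Delta\ge\Lambda_{\rm det}:=\theta-\sum_j\frac{((\theta-m_j)^+)^2}{2p_j}.\tag{11}$$

*Moreover, for every $h$,*

$$\bar\Delta_{\rm per}\le C_{n,1}\,\Lambda_{\rm det}.\tag{12}$$

*For every $n$, some system and schedule attain equality in both.*

*Proof:* See Appendix D. ∎

Thus, in the system of [5] with all times deterministic, no sequential splitting improves by more than $1/16$ on running local computing and pipelined remote computing side by side.

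## V. Numerical Analysis

We evaluate the formulas above for two single-stage paths.

First let the computing times be deterministic and equal to $1$ and $a\in[1,2]$. Theorem 1 is then exact for each fixed partition, and

$$\bar\Delta_{\rm fix}=\min\Big\{\frac32,\frac{5a}{2(1+a)}\Big\},\qquad \bar\Delta_{\rm ind}=\frac32-\frac{(2-a)^3}{6a},\qquad \Lambda_{\rm det}=\frac{9a}{2(1+a)}-\frac{1+a}2.$$

| $a$ | Faster server alone | $\bar\Delta_{\rm fix}$ | $\bar\Delta_{\rm ind}$ | $\Lambda_{\rm det}$ |
|---|---|---|---|---|
| 1 | 1.500 | 1.250 | 1.333 | 1.250 |
| 1.25 | 1.500 | 1.389 | 1.444 | 1.375 |
| 1.5 | 1.500 | 1.500 | 1.486 | 1.450 |
| 2 | 1.500 | 1.500 | 1.500 | 1.500 |

For $3/2\le a<2$, no fixed partition benefits from the slower server, while independent computing still does.

Next let both computing times be exponential with mean $1$. The threshold solves $\beta^2=2e^{-\beta}$, so $\beta\approx0.901$. With $\mu=\beta+e^{-\beta}$,

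$$P(A_j>x)=\begin{cases}1-(x-1+e^{-x})/\mu,&x\le\beta,\\ e^{-x}(e^\beta+x-\beta)/\mu,&x>\beta.\end{cases}$$

Equation (4) gives $\bar\Delta_{\rm ind}\approx1.20$, whereas $\bar\Delta_{\rm fix}\ge\Lambda=1+\beta/2\approx1.45$. With $n$ such servers, $\bar\Delta_{\rm ind}\to0$ as $n\to\infty$ while $\bar\Delta_{\rm fix}\ge1$. Hence Theorem 2 has no converse that is uniform in $n$.

## VI. Conclusions

For sequential tasks with linear partitioning and independent stage times of finite variance, we have determined the worst-case gain of fixed-partition FCFS partial computing over uncoordinated processing of whole messages. The result covers all causal generation policies. The gain is at most $1/15$ for single-stage paths and at most $1/6$ for a device, a channel and an edge server.

Two sharp constants remain open for random times: the one for adaptive partitions with a given $h$, and the one obtained when multi-stage independent paths may also be pipelined. Our results do not cover tasks whose parts run simultaneously, correlated stage times, or energy and sampling costs.

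## Appendix A: Proof of Theorem 1

We write the area under the AoI curve as a sum of differences of squares, as in [1], and bound each peak using two consecutive messages, as [8] does for known service times. The additional observation is that a message whose expected delay exceeds the target age can be handled by Jensen's inequality alone. The queues therefore need not be tracked.

**Lemma 1.** *Consider an admissible policy, with a fixed or adaptive partition. Let $0\le\lambda\le K$ with $K>0$, and put*

$$e_i=E[\min(d_i-g_i,K)\mid\mathcal F_i],\qquad P_{i+1}=E[\min(d_{i+1}-g_i,K)\mid\mathcal F_{i+1}].$$

*If, for all $i\ge1$,*

$$((\lambda-e_i)^+)^2\le E[((P_{i+1}-\lambda)^+)^2\mid\mathcal F_i],\tag{13}$$

*then $\bar\Delta\ge\lambda$.*

*Proof:* Since $d_{i+1}\ge d_i$, we have $E[P_{i+1}\mid\mathcal F_i]\ge e_i$. Applying Jensen's inequality on $\{e_i>\lambda\}$ and (13) elsewhere gives

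$$(e_i-\lambda)^2\le E[((P_{i+1}-\lambda)^+)^2\mid\mathcal F_i].\tag{14}$$

Fix $\tau>0$. Let $N=\min\{i:g_i\ge\tau\}$, and put $B_i=\min(g_i,\tau+K)-g_{i-1}$ for $1\le i\le N$. Consider the trapezoids of pairs $(s,t)$ defined by

$$g_{i-1}<s\le g_{i-1}+B_i,\qquad s\le t<g_{i-1}+B_i+\min(d_i-g_i,K).$$

They are disjoint. On the $i$-th one we have $t<d_i$, so $u(t)<s\le t\le\tau+2K$. Their total area is therefore at most $\int_0^{\tau+2K}\Delta(t)\,dt$.

The variable $B_i\mathbf 1_{\{i\le N\}}$ is bounded and $\mathcal F_i$-measurable. With $N_r=\min(N,r)$, we obtain

$$\begin{aligned}E\int_0^{\tau+2K}\Delta(t)\,dt&\ge E\sum_{i\le N_r}\Big(B_ie_i+\frac{B_i^2}2\Big)\\&=\lambda E\sum_{i\le N_r}B_i+\frac12E\sum_{i\le N_r}\big[(B_i+e_i-\lambda)^2-(e_i-\lambda)^2\big].\end{aligned}$$

For $i<N$ we have $B_{i+1}\ge\min(g_{i+1}-g_i,K)$, and hence $B_{i+1}+e_{i+1}\ge P_{i+1}$. Pair the negative square of index $i$ with the positive square of index $i+1$. The last sum is then at least

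$$\sum_{1\le i<N_r}\big[((P_{i+1}-\lambda)^+)^2-(e_i-\lambda)^2\big]-K^2.$$

Since $\{i<N_r\}\in\mathcal F_i$, (14) shows that this has expectation at least $-K^2$. Let $r\to\infty$ and use $\sum_{i\le N}B_i\ge\tau$. We get $E\int_0^{\tau+2K}\Delta(t)\,dt\ge\lambda\tau-K^2/2$, which proves the lemma. ∎

We now prove the theorem. Let $S^{(i)}$ be the service vector of message $i$. Message $i+1$ cannot start stage $l$ before message $i$ leaves it, so

$$d_{i+1}-g_i\ge L_i:=\max_l\Big\{\sum_{r\le l}S^{(i)}_r+\sum_{r\ge l}S^{(i+1)}_r\Big\}.$$

Admissibility gives

$$e_i\ge E[\min(R,K)],\qquad P_{i+1}\ge f_K(S^{(i)}):=E[\min(L_i,K)\mid S^{(i)}].$$

As $K\to\infty$, $f_K(S)$ increases to a limit that is at least $m+Z$, because the expectation of a maximum is at least the maximum of the expectations.

Take $0<b<\beta(Z)$ and $\lambda=m+b$. By (1), $b<\|(Z-b)^+\|$. Monotone convergence gives, for large $K$,

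$$\lambda-E[\min(R,K)]\le\|(f_K(S)-\lambda)^+\|.$$

Since $S^{(i)}$ is independent of $\mathcal F_i$, this implies (13). Hence $\bar\Delta\ge m+b$, and we let $b\uparrow\beta(Z)$. ∎

## Appendix B: Proof of Theorem 2

For real $k\ge1$ and $0\le w\le1$, define

$$\rho_k(A)=\int_0^\infty P(A>x)^k\,dx,\qquad c_h(w)=\frac{2h(1+2w)}{(1+w)(2h+w)}.$$

For any probability vector $(w_j)$, the weighted arithmetic–geometric mean inequality applied to (4) gives

$$\bar\Delta_{\rm ind}\le\sum_{j:w_j>0}w_j\,\rho_{1/w_j}(A_j).\tag{15}$$

Lemmas 2 and 3 bound each term of (15), and Lemma 4 bounds the resulting sum.

### A. The Loss from Stop-and-Wait Operation

We use Harris' inequality [13]: two square-integrable, coordinatewise nondecreasing functions of independent real random variables have nonnegative covariance.

**Lemma 2.** *For a tandem as in Theorem 1 with at most $h$ stages, $\gamma=\beta(Z)$ satisfies*

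$$\gamma\ge\frac m{2h},\qquad \beta(R)\le\gamma+\frac{h-1}{2h}\,m.$$

*Proof:* Both claims weaken as $h$ grows, so assume there are exactly $h$ stages. Let $X=\max(Z,\gamma)$, $\mu=E[X]$ and $\nu=E[Z]$. The $l$-th term in (5) has mean $s_l$, and $Z\le R$. Together with (2), this gives

$$m/h\le\nu\le\mu\le2\gamma,\qquad\nu\le m.\tag{16}$$

The first claim follows. For the second, we first show that

$$\operatorname{Var}R-\operatorname{Var}Z\le m(\nu-m/h).\tag{17}$$

Let $Z^{(l)}$ be the maximum of the first $l$ terms in (5), with $Z^{(0)}=0$. Put

$$D_l=Z^{(l)}-\sum_{r\le l}(S_r-s_r),\qquad I_l=(S_l-D_{l-1})^+.$$

Then $D_0=0$ and

$$Z^{(l)}=Z^{(l-1)}+I_l,\qquad D_l=s_l+(D_{l-1}-S_l)^+.$$

Thus $D_l$ is nonnegative and nonincreasing in every stage time, while $I_l$ and $Z^{(l)}$ are nondecreasing. Harris' inequality gives $\operatorname{Var}Z\ge\sum_l\operatorname{Var}I_l$.

Write $\nu_l=E[Z^{(l)}]=E[D_l]$ and $a_l=E[I_l]=\nu_l-\nu_{l-1}$. Since $S_l-I_l\le D_{l-1}$, Harris' inequality also gives

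$$E[S_l^2-I_l^2]\le E[D_{l-1}(S_l+I_l)]\le\nu_{l-1}(s_l+a_l).$$

Hence $\operatorname{Var}S_l-\operatorname{Var}I_l\le(s_l+a_l)(\nu_l-s_l)$. Because $\nu_l\le s_1+\dots+s_l$,

$$\sum_la_l(\nu_l-s_l)\le\sum_la_l\sum_{r<l}s_r=\sum_rs_r(\nu-\nu_r).$$

Summing over $l$ yields $\operatorname{Var}R-\operatorname{Var}Z\le\sum_ls_l(\nu-s_l)$. Since $\sum_ls_l^2\ge m^2/h$, this proves (17).

Now let $\zeta=(\gamma-Z)^+$, so that $X=Z+\zeta$, and put $R'=R+\zeta$. The variable $R-Z=m-D_h$ is nondecreasing in the stage times, and $\zeta$ is nonincreasing. Therefore

$$\operatorname{Var}R'-\operatorname{Var}X=\operatorname{Var}R-\operatorname{Var}Z+2\operatorname{Cov}(R-Z,\zeta)\le m(\nu-m/h).$$

By (2), $\operatorname{Var}X=\mu(2\gamma-\mu)$. By (16), the mean $m'=E[R']=m+\mu-\nu$ is at least both $m$ and $\mu$, and the factors $2\gamma-\mu$ and $\nu-m/h$ are nonnegative. Consequently,

$$E[R'^2]\le m'^2+m'(2\gamma-\mu)+m'(\nu-m/h)=2bm',\qquad b=\gamma+\frac{h-1}{2h}m.$$

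This says that $\|R'-b\|\le b$. Since $R\le R'$, (1) gives $\beta(R)\le b$. ∎

### B. The Age Provided by One Path

**Lemma 3.** *For a path with mean $m$, threshold $\beta=\beta(R)$ and age $A=\xi+R$, and for every real $k\ge1$,*

$$\rho_k(A)\le c_1(1/k)\,(m+\beta/k).\tag{18}$$

*Proof:* For $k=1$ both sides equal $m+\beta$, so let $k>1$. Scale time so that $X=\max(R,\beta)$ has mean $1$. Put

$$V=(R-\beta)^+,\qquad\zeta=(\beta-R)^+,\qquad q=E[V]=1-\beta,\qquad\eta=E[\zeta]=1-m.$$

Then $E[V^2]=\beta^2$ and $0<q\le1/2$. The Cauchy–Schwarz inequality gives $P(V>0)\ge q^2/\beta^2$, so

$$\eta\le\beta\Big(1-\frac{q^2}{\beta^2}\Big)=\frac{1-2q}{1-q}.\tag{19}$$

*Step 1: replacing $R$ by $X$.* Let $B=\xi+X=A+\zeta$ and $H(x)=P(\xi>x)$. We have $H(x)=1-x$ on $[0,\beta]$, and $H(\beta+x)=E[(V-x)^+]$ for $x\ge0$. Jensen's inequality under the probability measure $(V/q)\,dP$ gives

$$H(\beta+x)^k\le q^{k-1}E\big[V((1-x/V)^+)^k;\,V>0\big].$$

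The right side integrates over $x\ge0$ to $q^{k-1}\beta^2/(k+1)$. Also, $\int_0^\beta H(x)^kdx=(1-q^{k+1})/(k+1)$.

Jensen's inequality further gives $P(B>x)^k\le E[H(x-X)^k]$, so $\rho_k(B)\le1+\rho_k(\xi)$. Since $\beta^2-q^2=1-2q$,

$$\rho_k(B)\le1+\frac{1+(1-2q)q^{k-1}}{k+1}.\tag{20}$$

*Step 2: returning to $R$.* The function $G(x)=P(B>x)$ is continuous, so $U=G(B)$ is uniform on $[0,1]$. Every event $\mathcal E$ satisfies $E[kU^{k-1};\mathcal E]\ge P(\mathcal E)^k$, because the left side is smallest for the event $\{U<P(\mathcal E)\}$. Equality holds for $\mathcal E=\{B>x\}$. Integrating over $x$ gives

$$\rho_k(A)\le E[kU^{k-1}A]=\rho_k(B)-E[kU^{k-1}\zeta].$$

On $\{\zeta>0\}$ we have $B=\beta+\xi$, and $\xi$ is independent of $\zeta$. Hence

$$\rho_k(A)\le\rho_k(B)-\eta\omega,\qquad\omega=E[kG(\beta+\xi)^{k-1}].\tag{21}$$

We bound $\omega$ from below. For all $x\ge0$, we have $G(\beta+x)=E[H(x-V)]\ge H(x)$. For $x\le\beta$, more precisely,

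$$G(\beta+x)=1-x+E[\min(x,V)].$$

Put $v=2\beta^2/q\ge2\beta$. Since $2z-z^2\le\min(1,2z)$, for $0\le x\le\beta$ we have

$$E[\min(x,V)]\ge xE\Big[\frac{2V}v-\frac{V^2}{v^2}\Big]=\kappa x,\qquad\kappa=\frac{3q^2}{4\beta^2}<1.$$

For $z\in[1-x,1]$ we have $z^{k-2}\ge z^{k-1}\ge(1-x/\beta)^{k-1}$. The mean value theorem therefore gives

$$(1-x+\kappa x)^{k-1}-(1-x)^{k-1}\ge(k-1)\kappa x(1-x/\beta)^{k-1}.$$

Now $E[kH(\xi)^{k-1}]=1$, and $\xi$ has density $1$ on $[0,\beta)$. Thus

$$\omega\ge1+k(k-1)\kappa\int_0^\beta x(1-x/\beta)^{k-1}dx=1+\frac{3(k-1)q^2}{4(k+1)}.\tag{22}$$

*Step 3: comparison with (18).* We have

$$c_1(1/k)=\frac{2k(k+2)}{(k+1)(2k+1)}=1+\frac{k-1}{(k+1)(2k+1)}.$$

The right side of (18) therefore equals

$$\frac{k+2}{k+1}+\frac{(1-2q)(k+2)}{(k+1)(2k+1)}-c_1(1/k)\,\eta.$$

By (20)–(22), it suffices to prove

$$\eta(k-1)\Big[1-\tfrac34(2k+1)q^2\Big]\le(1-2q)\big[k+2-(2k+1)q^{k-1}\big].\tag{23}$$

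Let $a=k-1$ and $L=\ln(1/q)\ge\ln2>2/3$. Since $q^a\le1/(1+aL)$, the bracket on the right of (23) is at least

$$a\Big[1+\frac{3L-2}{1+aL}\Big]>0.$$

So (23) holds if the bracket on its left is nonpositive. Otherwise we apply (19). After rearranging, it suffices that

$$(1+aL)\,q\,\big(z-\tfrac32aq\big)\le(1-q)(3L-2),\qquad z=1-\tfrac94q.\tag{24}$$

If $z\le0$, this is immediate. If $z>0$, then $q<4/9$ and $L>4/5$. Using $qz\le1/9$, $aq(z-\frac32aq)\le z^2/6$ and $z^2\le1-q$, the left side of (24) is at most $1/9+L(1-q)/6$. Finally,

$$(1-q)\Big(\frac{17L}6-2\Big)>\frac59\cdot\frac4{15}>\frac19,$$

which proves (24). ∎

### C. Summing over the Paths

**Lemma 4.** *Let $(w_1,\dots,w_n)$ be a probability vector.*

*(a) For $Q(w)=(1+w)(2+w)$ and for $Q(w)=(1+w)^2$,*

$$\sum_j\frac{w_j}{Q(w_j)}\big[2(1+2w_j)-C_{n,1}(1+w_j)(2+w_j)\big]\le0.$$

*(b) For every $h\ge1$, $\ \sum_jw_jc_h(w_j)\le C_{n,h}$.*

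*Proof:* (a) Both $Q$ and $\varphi(w)=w/Q(w)$ increase on $[0,1]$. For $n=1$ the bracket vanishes.

For $n=2$ the bracket is $\frac2{15}(2w-1)(1-4w)$. Taking $w_1\ge1/2$, the sum equals

$$-\tfrac2{15}(2w_1-1)\big[(4w_1-1)\varphi(w_1)-(4w_2-1)\varphi(w_2)\big]\le0.$$

For $n\ge3$ the summand is $F(w_j)/14$, where $F(w)=(3w-1)(2-5w)\varphi(w)$. The function $F$ is positive only on $(1/3,2/5)$, and there $F\le\varphi/60$. Call a weight *large* if it is at least $1/5$, and *small* otherwise.

The function $r(w)=(2-5w)\varphi(w)$ decreases on $[1/5,2/5]$ and is negative beyond $2/5$. Hence every large weight satisfies $F(w)\le(3w-1)r(1/3)$. If at least three weights are large, these bounds have a nonpositive sum, and the small weights contribute nonpositive terms.

Suppose at most two weights are large. The positive terms then total at most $1/(75\,Q(1/5))$, while each small weight satisfies $F(w)\le-2w/(5\,Q(1/5))$. This settles the case in which the small weights sum to at least $1/30$. Otherwise, if some $w_1\in(1/3,2/5)$, there is exactly one other large weight $w_2$, and $w_2>1/2$. Then

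$$F(w_1)+F(w_2)\le\varphi(w_1)/60-\varphi(w_2)/4<0.$$

(b) For $h=1$ this is (a) with the first choice of $Q$. For $h\ge2$ we have $C_{n,h}=c_h(1)$, and $c_h(w)/c_h(1)$ is nonincreasing in $h$. It therefore suffices to treat $h=2$, where

$$c_2(w)-\frac65=\frac{2(3w-2)(1-w)}{5(1+w)(4+w)}.$$

This is nonpositive for $w\le2/3$. If $w_1>2/3$, then $w_1(c_2(w_1)-6/5)\le(1-w_1)/25$. All other weights are then below $1/3$, where $c_2(w)-6/5\le-3/65<-1/25$. They sum to $1-w_1$, so the total is nonpositive. ∎

### D. Completion of the Proof

*The bound $\Lambda\le\bar\Delta_{\rm fix}$.* For a fixed $\alpha$, partial computing is a single FCFS tandem with mean total service time $\sum_j\alpha_jm_j$. For each $j$, its variable (5) satisfies

$$Z\ge\alpha_jZ_j+\sum_{r<j}\alpha_r(R_r-m_r).$$

The last sum has mean zero and is independent of $Z_j$. Jensen's inequality gives $\|(Z-b)^+\|\ge\|(\alpha_jZ_j-b)^+\|$ for all $b$, so $\beta(Z)\ge\alpha_j\gamma_j$. Theorem 1 now gives the bound.

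*The bound $\bar\Delta_{\rm ind}\le C_{n,h}\Lambda$.* Let $0<w\le1$. By the two parts of Lemma 2,

$$\frac{m_j+w\beta_j}{m_j+w\gamma_j}\le1+\frac{w(h-1)/(2h)}{1+w/(2h)}=\frac{c_h(w)}{c_1(w)}.$$

Lemma 3 then yields

$$\rho_{1/w}(A_j)\le c_h(w)(m_j+w\gamma_j).\tag{25}$$

Let $\alpha$ attain (8), and put $y=\max_j\alpha_j\gamma_j>0$. Since $\alpha_j\le y/\gamma_j$,

$$y=\sum_j\alpha_j(\Lambda-m_j)\le yW,\qquad W=\sum_j\frac{(\Lambda-m_j)^+}{\gamma_j}.$$

Thus $W\ge1$. The weights $w_j=(\Lambda-m_j)^+/(W\gamma_j)$ sum to one, and $m_j+w_j\gamma_j\le\Lambda$ whenever $w_j>0$. By (15), (25) and Lemma 4(b),

$$\bar\Delta_{\rm ind}\le\Lambda\sum_jw_jc_h(w_j)\le C_{n,h}\Lambda.$$

*Equality.* Let $k=\min(n,3)$ if $h=1$, and $k=1$ otherwise. Give each of $k$ paths $h$ deterministic stages of length $1/h$. Give each remaining path one deterministic stage of length $2$.

The first $k$ ages $A_j$ are uniform on $[1,2]$ and the others are at least $2$. Hence $\bar\Delta_{\rm ind}=1+1/(k+1)$. Splitting equally among the first $k$ paths and generating with period $1/(kh)$ gives average AoI $1+1/(2kh)$. The ratio of these values is $c_h(1/k)=C_{n,h}$, which forces equality throughout (9). ∎

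## Appendix C: Proof of Theorem 3

Take an admissible policy with finite $\bar\Delta$, and let $\lambda>\bar\Delta$. Write $R(\alpha)=\sum_j\alpha_jR_j$ and $M(\alpha)=E[R(\alpha)]$. We claim that some partition $\alpha$ satisfies

$$\|(R(\alpha)-\lambda)^+\|\le\lambda-M(\alpha).\tag{26}$$

Suppose not. By compactness, the left side exceeds the right side by some $\delta>0$ for all $\alpha$. Choose $K\ge\lambda$ with $\|(\max_jR_j-K)^+\|\le\delta/2$. Truncating $R(\alpha)$ at $K$ changes each side by at most $\delta/2$, so

$$\big(\lambda-E[\min(R(\alpha),K)]\big)^+\le\big\|(\min(R(\alpha),K)-\lambda)^+\big\|\quad\text{for all }\alpha.$$

Both $d_i-g_i$ and $d_{i+1}-g_i$ are at least the total service time of message $i$. That time is $\mathcal F_{i+1}$-measurable. Given $\mathcal F_i$, it is distributed as $R(\alpha)$, where $\alpha$ is the partition of message $i$. Hence (13) holds, and Lemma 1 gives the contradiction $\bar\Delta\ge\lambda$.

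Take $\alpha$ satisfying (26), and put $y=\lambda-M(\alpha)\ge0$. Conditioning on $R_j$ and applying Jensen's inequality gives

$$\|(\alpha_jR_j-\alpha_jm_j-y)^+\|\le y.$$

By the triangle inequality, $b=y+\alpha_jm_j/2$ satisfies $\|(\alpha_jR_j-b)^+\|\le b$. So (1) gives $\alpha_j\beta_j\le y+\alpha_jm_j/2$.

Apply (15) and Lemma 3 with $w=\alpha$. Since $c_1(w)(1+w/2)=(1+2w)/(1+w)\le3/2$,

$$\bar\Delta_{\rm ind}\le\sum_j\alpha_jc_1(\alpha_j)\big[(1+\alpha_j/2)m_j+y\big]\le\tfrac32\big(M(\alpha)+y\big)=\tfrac32\lambda.$$

Letting $\lambda\downarrow\bar\Delta$ and taking the infimum over policies proves (10). The constant cannot be lowered, because $\bar\Delta_{\rm ad}\le\bar\Delta_{\rm fix}$ and the equality cases of Theorem 2 have ratio $3h/(2h+1)\to3/2$. ∎

## Appendix D: Proof of Theorem 4

Let $\alpha_{ij}$ be the fraction of message $i$ assigned to path $j$. For every $t$,

$$\theta-\Delta(t)\le(\theta-t)^++\sum_{i\ge1:\,d_i\le t}(\theta-t+g_i)^+.$$

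Service is sequential, so a delivered message has $d_i-g_i\ge\sum_j\alpha_{ij}m_j$. Integrating over $[0,\tau]$ and using convexity gives

$$\begin{aligned}\theta\tau-\int_0^\tau\Delta(t)\,dt&\le\frac{\theta^2}2+\frac12\sum_{i\ge1:\,d_i\le\tau}\big((\theta-d_i+g_i)^+\big)^2\\&\le\frac{\theta^2}2+\frac12\sum_j\big((\theta-m_j)^+\big)^2\sum_{i\ge1:\,d_i\le\tau}\alpha_{ij}.\end{aligned}$$

The slowest stage of path $j$ works for at most $\tau$ time units in $[0,\tau]$, so the inner sum is at most $\tau/p_j$. Dividing by $\tau$ and letting $\tau\to\infty$ proves (11).

Now put $w_j=(\theta-m_j)^+/p_j$ and $C=C_{n,1}$. These weights sum to one. All sums below run over $j$ with $w_j>0$. We have $\Lambda_{\rm det}=\sum_jw_j(\theta-w_jp_j/2)$. For $A_j$ uniform on $[m_j,m_j+p_j]$,

$$\rho_{1/w_j}(A_j)=m_j+\frac{p_jw_j}{1+w_j}=\theta-\frac{p_jw_j^2}{1+w_j}.$$

Inequality (15) applies equally to $\bar\Delta_{\rm per}$, so

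$$\bar\Delta_{\rm per}-C\Lambda_{\rm det}\le\sum_jw_j\Big[(1-C)\theta+p_jw_j\Big(\frac C2-\frac{w_j}{1+w_j}\Big)\Big].$$

The coefficient of $p_j$ is nonnegative. Also, $p_j\le m_j$ implies $p_j\le\theta/(1+w_j)$. Substituting this bound gives

$$\bar\Delta_{\rm per}-C\Lambda_{\rm det}\le\frac\theta2\sum_j\frac{w_j\big[2(1+2w_j)-C(1+w_j)(2+w_j)\big]}{(1+w_j)^2},$$

which is nonpositive by Lemma 4(a). This proves (12).

The examples with $h=1$ at the end of Appendix B have $\bar\Delta_{\rm per}=C_{n,1}\bar\Delta$. They therefore attain equality in both (11) and (12). ∎
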